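\documentclass{article}
\usepackage{amsmath,amssymb}
\title{The Sparsest Eigenbasis of the Discrete Fourier Transform in Almost Every Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\proof}{\noindent\textsc{Proof: }}
\newcommand{\eop}{\hfill$\Box$\medskip}

\begin{document}
\maketitle

\begin{abstract}
Let $\eta_1\le\sqrt N\le\eta_2$ be the divisors of $N$ nearest to $\sqrt N$ on either side. For an explicit set of $N$ of density one, we show that the largest support in an eigenbasis of the $N$-dimensional discrete Fourier transform can be made as small as $2(\eta_1+\eta_2)-6$ for odd $N$ and $2(\eta_1+\eta_2)-8$ for even $N$, and no smaller. When $N$ is a power of a fixed prime, we give an orthogonal eigenbasis that is optimal up to an additive constant.
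\end{abstract}

\section{Introduction}

Put $\omega=e^{-2\pi i/N}$ and $\ZZ_N=\ZZ/N\ZZ$. The discrete Fourier transform (DFT) is the unitary matrix
\[D=\left(\omega^{jk}/\sqrt N\right)_{j,k\in\ZZ_N}.\]
Since $D^4=I$, it has at most four eigenspaces, and each has dimension about $N/4$~\cite{mcclellan}. This leaves a great deal of freedom in choosing an eigenbasis. How sparse can we make one? Write $|v|$ for the \emph{sparsity} of a vector $v$, the size of its support. Let $s(N)$ be the least $s$ such that $\CC^N$ has a basis of eigenvectors of $D$, each of sparsity at most $s$.

Eigenbases have been selected by means of commuting matrices~\cite{dickinson,grunbaum}, representation theory~\cite{gurevich} and localization in intervals~\cite{kuznetsov}. The closest work to ours is by Bradley~\cite{bradley}. With $\eta_1$ the largest divisor of $N$ not exceeding $\sqrt N$, and $\eta_2=N/\eta_1$, he proved that
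\begin{equation}\label{eq:bradley}
\tfrac12(\eta_1+\eta_2)\le s(N)\le2(\eta_1+\eta_2),
\end{equation}
and that an orthogonal basis meets the upper bound when $N$ is a square. Fendler and Kaiblinger~\cite{fendler} later constructed eigenbases of small support for odd prime $N$. We know of no earlier work that narrows the factor of four in~(\ref{eq:bradley}) for typical $N$.

Here we close the gap for almost all $N$. We lower Bradley's upper bound by a small constant in every dimension, and then prove that
\[s(N)=\begin{cases}2(\eta_1+\eta_2)-6&N\text{ odd,}\\ 2(\eta_1+\eta_2)-8&N\text{ even,}\end{cases}\]
whenever $N$ is \emph{regular}. This is an explicit condition on the divisors of $N$, and it holds on a set of density one. Most of the work is in the lower bound. It cannot come from a bound that holds for all eigenvectors, because for regular $N$ the sparsest eigenvector has sparsity exactly $\eta_1+\eta_2-1$. We prove a structure theorem for vectors that are sparse in both time and frequency, and use it to show that the eigenvectors below the threshold do not span.

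Prime powers are not regular, but a separate argument gives $s(p^k)=2(\eta_1+\eta_2)-O_p(1)$. For these $N$ an orthogonal eigenbasis has sparsity at most $2(\eta_1+\eta_2)$, whereas for almost all $N$ no orthogonal eigenbasis does. We do not determine $s(N)$ for every $N$; Section~\ref{sec:note} describes what is left.

\section{Projections, Delta Trains and Uncertainty}

From now on we abbreviate $a=\eta_1$ and $b=\eta_2$. For $\lambda^4=1$, the orthogonal projection onto the $\lambda$-eigenspace is
\[F_\lambda=\tfrac14\left(I+\lambda^{-1}D+\lambda^{-2}D^2+\lambda^{-3}D^3\right).\]
We have $D^2v(j)=v(-j)$, so a $\lambda$-eigenvector satisfies $v(-j)=\lambda^2v(j)$.

Following~\cite{bradley}, let $g(x,y)$ be the modulated delta train that equals $\omega^{-yj}$ for $j\in x+a\ZZ$ and vanishes elsewhere. Its transform is a non-zero multiple of $\omega^{xj}$ on $y+b\ZZ$ and vanishes elsewhere. The trains with $0\le x<a$ and $0\le y<b$ are an orthogonal basis of $\CC^N$.

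If $N$ is a product of pairwise coprime factors $n$, the Chinese remainder theorem identifies $\CC^N$ with the tensor product of the spaces $\CC^n$. Then $D$ becomes the tensor product of matrices $(\zeta_n^{jk}/\sqrt n)$, where $\zeta_n$ is some primitive $n$-th root of unity. We denote these matrices by $D$ as well; the choice of root does not affect $|Df|$. In each factor, let $\delta_x$ be the standard basis vectors and put
\[\chi_x=D\delta_x,\qquad\text{so that}\qquad\chi_x(j)=\zeta_n^{xj}/\sqrt n,\qquad D\chi_x=\delta_{-x}.\]

We need two known inequalities. The first is due to Donoho and Stark~\cite{donoho}. The second is due to Meshulam~\cite{meshulam}, and extends the prime case in~\cite{tao}.

\begin{theorem}\label{thm:known}
Let $0\ne f\in\CC^n$. Then $|f|\,|Df|\ge n$. If $d_1<d_2$ are consecutive divisors of $n$ with $d_1\le|f|\le d_2$, then $|Df|\ge n(d_1+d_2-|f|)/(d_1d_2)$.
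\end{theorem}

The second inequality places the point $(|f|,|Df|)$ on or above the segment from $(d_1,n/d_1)$ to $(d_2,n/d_2)$. Hence, for $\alpha,\beta>0$,
\begin{equation}\label{eq:weighted}
\alpha|f|+\beta|Df|\ge\min_{d\mid n}\,(\alpha d+\beta n/d).
\end{equation}
Applying it to $Df$, with $d_1=1$ and $d_2=p$ the least prime factor of $n$, gives
\begin{equation}\label{eq:zeros}
1\le|Df|\le k\quad\Longrightarrow\quad f\text{ has at most }(k-1)n/p\text{ zeros.}
\end{equation}
(For $k>p$ this is trivial.)

\section{Splitting at a Prime}

Fix a prime $p$, and extend the $p$-adic valuation to a valuation $\nu$ on $\CC$ with $\nu(p)=1$. Let $\OO=\{\nu\ge0\}$, and let a bar denote reduction to the residue field, which has characteristic $p$. Recall that for a root of unity $\xi\ne1$ we have $0<\nu(1-\xi)\le1/(p-1)$ if the order of $\xi$ is a power of $p$, and $\nu(1-\xi)=0$ otherwise. For $w\in\OO^n$ put $\bar w(z)=\sum_{t=0}^{n-1}\overline{w(t)}\,z^t$. The next lemma contains the two steps of Frenkel's proof~\cite{frenkel} of Chebotar\"ev's theorem.

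\begin{lemma}\label{lem:reduce}
Let $n$ be a power of $p$ and let $w\in\OO^n$. Then $(z-1)^{n-|Dw|}$ divides $\bar w$. If $n=p$ and $\bar w\ne0$, then $(z-1)^{|w|}$ does not divide $\bar w$.
\end{lemma}

\proof The polynomial $\sum w(t)z^t$ vanishes at $n-|Dw|$ distinct $n$-th roots of unity $\xi$. So it is divisible in $\OO[z]$ by the monic polynomial $\prod(z-\xi)$, and each $\xi$ reduces to $1$. If $(z-1)^{|w|}$ divides $\bar w$, then applying $z\frac{d}{dz}$ repeatedly gives $\sum_tt^i\,\overline{w(t)}=0$ for $0\le i<|w|$. When $n=p$ this is a non-singular Vandermonde system on the support of $w$, so $\bar w=0$.\eop

Our main tool is the following structure theorem. Cases of equality or near equality in uncertainty inequalities have been classified for some groups by Bonami and Ghobber~\cite{bonami} and by Bir\'o and Lev~\cite{biro}, and Loukaki~\cite{loukaki} has versions of Chebotar\"ev's theorem for order $pq$. We need to allow $|f|\,|Df|$ to exceed $N$ by a factor comparable to $p$.

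\begin{theorem}\label{thm:split}
Let $N=mp$ with $p$ prime and $p\nmid m$. Suppose that $0\ne f\in\CC^N$ and $K=|f|\,|Df|/N\le p/16$. Then there are $S,T\subset\ZZ_p$, each of size at most $4K$, such that
\[f\in\CC^m\otimes\spn\{\chi_s,\delta_t:s\in S,\ t\in T\}.\]
\end{theorem}

\proof For $x,y\in\ZZ_m$, let $f_x=f(x,\cdot)\in\CC^p$ and $f^y=\sum_x\zeta_m^{xy}f_x$. Then $\sum|f_x|=|f|$ and $\sum|Df^y|=|Df|$. Define the sets of heavy rows
\[X=\{x:|f_x|>p/4\},\qquad Y=\{y:|Df^y|>p/4\}.\]
Thus $|X|\le4|f|/p$ and $|Y|\le4|Df|/p$. Averaging over cyclic shifts, we find a set $I$ of $|Y|$ consecutive residues and a set $J$ of $|X|$ consecutive residues with
\begin{equation}\label{eq:light}
\sum_{x\in I}|f_x|\le\frac{|Y|\,|f|}{m}\le4K,\qquad\sum_{y\in J}|Df^y|\le\frac{|X|\,|Df|}{m}\le4K.
\end{equation}
Since $4K\le p/4$, the set $I$ misses $X$ and the set $J$ misses $Y$.

For $\ell\in\OO^m$ put $\hat\ell(y)=m^{-1}\sum_x\ell(x)\zeta_m^{-xy}$. As $p\nmid m$, this defines an automorphism of $\OO^m$. Write
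\[\ell\cdot f=\sum_x\ell(x)f_x=\sum_y\hat\ell(y)f^y.\]
Let $\Lambda$ be the $\OO$-module of all $\ell\in\OO^m$ with $\ell=0$ on $X$ and $\hat\ell=0$ on $Y$. We claim that $\Lambda\cdot f=0$.

Up to unit factors, $(\zeta_m^{-xy})_{x\in I,y\in Y}$ is a Vandermonde matrix in distinct $m$-th roots of unity, so it is invertible over $\OO$. Hence, for each $x\notin X\cup I$, there is an $\ell_x\in\Lambda$ supported on $\{x\}\cup I$ with $\ell_x(x)=1$. These generate $\Lambda$: if $\ell\in\Lambda$, then $\ell-\sum\ell(x)\ell_x$ is an element of $\Lambda$ supported on $I$, and so is zero. By~(\ref{eq:light}), the module $\Lambda\cdot f$ is therefore generated by finitely many vectors $w$ with $|w|\le p/2$. The same argument applied to $\hat\ell$, using $(\zeta_m^{xy})_{x\in X,y\in J}$, shows that it is also generated by vectors $w$ with $|Dw|\le p/2$.

Suppose $\Lambda\cdot f\ne0$. Rescale $f$ so that all generators of the first kind lie in $\OO^p$ and one of them, $w_0$, has $\bar w_0\ne0$. Then $\Lambda\cdot f\subset\OO^p$. By Lemma~\ref{lem:reduce}, $(z-1)^{\lceil p/2\rceil}$ divides the reduction of each generator of the second kind, so it divides $\bar w_0$. This contradicts the second part of that lemma, and proves the claim.

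Let $T$ be the union of the supports of the $f_x$ with $x\in I$, and let $-S$ be the union of the supports of the $Df^y$ with $y\in J$. Both have size at most $4K$. Work modulo $\spn\{\chi_s,\delta_t:s\in S,\ t\in T\}$. The claim gives $f_x\equiv0$ for all $x\notin X$. Hence $\sum_{x\in X}\zeta_m^{xy}f_x\equiv f^y\equiv0$ for $y\in J$. Inverting this Vandermonde system gives $f_x\equiv0$ for $x\in X$ too.\eop

\section{An Optimal Basis of Sparse Eigenvectors}

We start with the upper bound. Bradley selects his basis from the vectors $F_\lambda g(x,y)$. We first combine them in pairs to create zeros.

\begin{theorem}\label{thm:upper}
For every $N$ we have $s(N)\le2(a+b)-2$. If $\gcd(a,b)=1$ and $a\ge10$, then $s(N)\le2(a+b)-4-2\gcd(2,N)$.
\end{theorem}

\proof If $a=1$, use $s(N)\le N$. Otherwise fix $\lambda,x,y$, and let $V$ be the space of vectors
\[u=\alpha F_\lambda g(x,y)+\beta F_\lambda g(x,-y).\]
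These spaces span $\CC^N$, so it suffices to span each one by vectors of the stated sparsity. Every $u\in V$ is supported on the union $A$ of the four cosets $\pm x+a\ZZ$ and $\pm y+b\ZZ$. If $a\mid2x$ or $b\mid2y$, then $|A|\le2(a+b)-a$, which is enough for both statements. So assume neither holds. Then $j\ne-j$ for all $j\in A$.

Call a point of $A$ a \emph{crossing} if it lies in two of the cosets. Away from crossings, $4u(j)$ equals $\alpha\omega^{-yj}+\beta\omega^{yj}$ on $x+a\ZZ$. On $y+b\ZZ$ it equals $c_1\alpha\omega^{xj}+c_2\beta\omega^{-xj}$, for non-zero constants $c_1,c_2$. Let $L$ be one of these two cosets, and give $j\in L$ the label $\omega^{2yj}$ or $\omega^{2xj}$ respectively. Each label occurs at most $|L|/2$ times. If $j_1,j_2\in L$ are non-crossings with different labels, then $u(j_1)=0$ and $u(j_2)=0$ are independent conditions on $(\alpha,\beta)$. In that case $V$ is spanned by a vector vanishing at $\pm j_1$ and a vector vanishing at $\pm j_2$.

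If there are no crossings, this proves the first statement. If $j$ is a crossing, then so is $-j$, and already $|A|\le2(a+b)-2$.

Now let $\gcd(a,b)=1$ and $a\ge10$. Then $|A|=2(a+b)-4$, and $L$ contains two crossings. Since $|L|-2>|L|/2$, we can choose $j_1,j_2$, and we get the bound $2(a+b)-6$. If $N$ is even, take $L$ of even size. Translation by $N/2$ preserves $L$ and its labels. Since $|L|-4>|L|/2$, we can also arrange that the points $j_i+N/2$ are non-crossings. The $i$-th spanning vector then vanishes at the four points $\pm j_i$ and $\pm j_i+N/2$.\eop

Let $r$ be the number of prime factors of $b$, and put $M=2^{12}r$. We call $N>1$ \emph{regular} if
\begin{enumerate}
\item[(R1)] $p^2\nmid N$ for every prime $p\mid b$;
\item[(R2)] $a>M$;
\item[(R3)] every divisor of $N$ in $[b,Mb]$ is a multiple of $b$.
\end{enumerate}
For example, $N=ap$ is regular whenever $p$ is prime and $2^{12}<a<p$. Section~\ref{sec:density} shows that almost all $N$ are regular. Here is our main result.

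\begin{theorem}\label{thm:main}
If $N$ is regular, then $s(N)=2(a+b)-4-2\gcd(2,N)$.
\end{theorem}

For the rest of this section $N$ is regular. By (R1), $b$ is squarefree and coprime to $a$, so Theorem~\ref{thm:upper} supplies the upper bound. For a prime $p\mid b$, the divisor $ap$ exceeds $a$ and so is at least $b$. It is a multiple of $b$ only if $b=p$. Thus either (R2) or (R3) gives
\begin{equation}\label{eq:large}
p>Mb/a>M\qquad\text{for every prime }p\mid b.
\end{equation}
In particular $b$ is odd. We regard vectors as arrays on $\ZZ_a\times\ZZ_b$, with rows indexed by $\ZZ_a$. The lower bound takes three lemmas.

\begin{lemma}\label{lem:form}
Let $v$ be a $\lambda$-eigenvector with $|v|\le2(a+b)$. Then
\begin{equation}\label{eq:form}
v=\sum_{x\in\ZZ_a,\ y\in\ZZ_b}c(x,y)\left(\delta_x\otimes\chi_y+\lambda^{-1}\chi_x\otimes\delta_{-y}\right),
\end{equation}
where $c(-x,-y)=\lambda^2c(x,y)$, and the following holds. Let $X\subset\ZZ_a$ and $Y\subset\ZZ_b$ be the projections of the support of $c$, with sizes $e$ and $k$. Let $h$ be the least sparsity of a non-zero vector in $\spn\{\chi_x:x\in X\}$. Then
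\begin{equation}\label{eq:count}
|v|\ge eb+k(h-2e)-e(k-1)a/M.
\end{equation}
Moreover $|v|>eb$ and $e\le3$.
\end{lemma}

\proof For each prime $p\mid b$, (\ref{eq:large}) gives $|v|\,|Dv|/N\le16b/a<p/(256r)$. Apply Theorem~\ref{thm:split} and put $S_p=\pm S\cup\pm T$, so that $|S_p|<p/(16r)$. Let
\[U_p=\spn\{\chi_s:s\in S_p\},\qquad W_p=\spn\{\delta_s:s\in S_p\}.\]
By~(\ref{eq:zeros}), a non-zero $u\in U_p$ has $|u|>p-|S_p|$, so $|u+w|\ge p/2$ for every $w\in W_p$. In particular $U_p\cap W_p=0$. The transform exchanges $U_p$ and $W_p$, and
\[v\in\CC^a\otimes\bigotimes_{p\mid b}(U_p\oplus W_p).\]

We first show that no component of $v$ uses $U_p$ at one prime and $W_q$ at another. Consider any vector of the form $f=\sum_{s\in S_p}(u_s\otimes\chi_s+w_s\otimes\delta_s)$. Counting non-zero entries along each copy of $\ZZ_p$, in $f$ and then in $Df$, gives
\[|u_s|\le2|f|/p,\qquad|w_s|\le|f|,\qquad|Du_s|\le|Df|,\qquad|Dw_s|\le2|Df|/p.\]
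Let $p\ne q$ be primes dividing $b$, and let $u\in\CC^{N/pq}$ be the coefficient in $v$ of a basis vector $\chi_s\otimes\delta_t$ of $U_p\otimes W_q$. Using these inequalities at $p$ and then at $q$, we get $p|u|+q|Du|\le4|v|\le16b$. If $u\ne0$, then~(\ref{eq:weighted}) gives a divisor $d$ of $N/pq$ with
\[pd+N/(pd)\le16b.\]
The first term is not divisible by $q$, and the second is not divisible by $p$. The larger of the two lies in $[b,16b]$, which contradicts (R3).

Hence $v=v_U+v_W$, with $v_U\in\CC^a\otimes\bigotimes U_p$ and $v_W\in\CC^a\otimes\bigotimes W_p$. These two spaces meet only in $0$ and are exchanged by $D$. So $v_W=\lambda^{-1}Dv_U$ and $D^2v_U=\lambda^2v_U$. Writing $v_U=\sum c(x,y)\delta_x\otimes\chi_y$ gives~(\ref{eq:form}) and the symmetry of $c$.

The vector $v_U$ has $e$ non-zero rows. By~(\ref{eq:zeros}) and~(\ref{eq:large}), each has at most $(k-1)a/M$ zeros. The vector $v_W$ has $k$ non-zero columns, each of sparsity at least $h$. The two supports share at most $ek$ points, so $|v|\ge|v_U|+|v_W|-2ek$. This proves~(\ref{eq:count}).

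The least sparsity of a non-zero vector is multiplicative under tensor products of subspaces. So each non-zero row of $v_U$ has sparsity at least $\prod(p-|S_p|)\ge15b/16$, while each row of $v_W$ has sparsity at most $b/16$. Thus $7eb/8\le|v|\le4b$, and $e\le4$. By Theorem~\ref{thm:known}, $h\ge a/4$. Since $a>M\ge2^{12}$, (\ref{eq:count}) gives
\[|v|\ge eb+k(a/4-8-4a/M)>eb,\]
and therefore $e\le3$.\eop

Call $(x,y)\in\ZZ_a\times\ZZ_b$ \emph{generic} if $\gcd(2x,a)\le2$ and $\gcd(y,b)=1$. Then $x\ne-x$ and $y\ne-y$. A \emph{cross} is a vector
\begin{equation}\label{eq:cross}
4F_\lambda\bigl(\delta_x\otimes(\alpha\chi_y+\beta\chi_{-y})\bigr),\qquad(x,y)\text{ generic},\quad\alpha+\beta\ne0.
\end{equation}

We now construct a subspace that is orthogonal to all sparse eigenvectors other than crosses. Recall that primitive Dirichlet characters exist to every modulus $\not\equiv2\pmod4$, and that the transform of such a character is a multiple of its complex conjugate. If $a\not\equiv2\pmod4$, let $\psi_0$ be a primitive character modulo $a$. Otherwise let $\psi_0$ be the tensor product of $\delta_0\in\CC^2$ with a primitive character modulo $a/2$. In both cases $\psi_0$ and $D\psi_0$ are supported where $\gcd(2x,a)\le2$. Put
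\[\Psi=\spn\{\psi_0\otimes\psi:\psi\text{ an even primitive character modulo }b\}.\]
The number of such $\psi$ is $\frac12\left(\prod_{p\mid b}(p-2)+(-1)^r\right)$, which is at least $b/4$ by~(\ref{eq:large}).

\begin{lemma}\label{lem:test}
An eigenvector $v$ with $|v|\le2(a+b)$ is either orthogonal to $\Psi$ or a cross.
\end{lemma}

\proof The inner product of $\delta_x\otimes\chi_y+\lambda^{-1}\chi_x\otimes\delta_{-y}$ with $\psi_0\otimes\psi$ vanishes unless $(x,y)$ is generic, and it is even in $y$. So if $v$ is not orthogonal to $\Psi$, then $c(x,y)+c(x,-y)\ne0$ in~(\ref{eq:form}) for some generic $(x,y)$. The sets $X$ and $Y$ are symmetric, so $e,k\ge2$. It remains to show that $e=k=2$.

Since $e\le3$, we have $X\subset\{x,-x,x_0\}$ for some $x_0$ with $2x_0=0$. Put $\xi=\zeta_a^{(x-x_0)j}$. The $j$-th entry of a combination of $\chi_x,\chi_{-x},\chi_{x_0}$ has the form $\zeta_a^{x_0j}(c_1\xi+c_0+c_{-1}\xi^{-1})$. As $j$ varies, $\xi$ takes each value at most $\gcd(2x,a)\le2$ times. Hence $h\ge a-4$, and~(\ref{eq:count}) gives
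\[|v|\ge eb+k(a-10-3a/M)>eb+0.99\,ka.\]
This exceeds $2(a+b)$ if $e=3$ or $k\ge3$.\eop

\begin{lemma}\label{lem:cross}
Every cross has sparsity at least $2(a+b)-4-2\gcd(2,a)$.
\end{lemma}

\proof Let $v$ be given by~(\ref{eq:cross}). Put $\epsilon=\lambda^2$ and
\[R=\alpha\chi_y+\beta\chi_{-y},\qquad Q=\lambda^{-1}(\alpha\chi_x+\epsilon\beta\chi_{-x}).\]
Then
\begin{equation}\label{eq:RQ}
v=\delta_x\otimes R+\epsilon\,\delta_{-x}\otimes D^2R+Q\otimes\delta_{-y}+\epsilon\,D^2Q\otimes\delta_y.
\end{equation}
The two rows and two columns contain $2(a+b)-4$ points, and the zeros of $v$ among them come in opposite pairs. Each pair arises from a zero of $R$, from a zero of $Q$, or from the vanishing of one of the crossing values
\[v(x,y)=R(y)+\epsilon Q(-x),\qquad v(x,-y)=R(-y)+Q(x).\]
We must show that there are at most $\gcd(2,a)$ pairs.

If $\alpha\beta=0$, then $R$ and $Q$ have constant and unequal moduli, so there are no zeros. Otherwise let $\rho=-\beta/\alpha\ne1$. Then $R(t)=0$ exactly when $\zeta_b^{2yt}=\rho$, which has at most one solution. Likewise $Q(j)=0$ exactly when $\zeta_a^{2xj}=\epsilon\rho$, which has at most $\gcd(2x,a)=\gcd(2,a)$ solutions. The vectors $R$ and $Q$ cannot both have zeros, since $\rho^b=\rho^{2a}=1$ would force $\rho=1$.

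Suppose $\rho$ is a root of unity, and take the valuation $\nu$ at a prime $p\mid b$. Each entry of $\sqrt b\,R/\alpha$ or $\sqrt a\,Q/\alpha$ has the form $\xi(1-\xi')$ for roots of unity $\xi,\xi'$. So the non-zero entries of $R/\alpha$ have valuation at most $-\frac12+\frac1{p-1}<0$, while the entries of $Q/\alpha$ lie in $\OO$. A crossing value can therefore vanish only if both of its terms do, and we have excluded this.

Suppose $\rho$ is not a root of unity. Then $R$ and $Q$ have no zeros. The crossing values are $\alpha m_1+\beta m_2$ and $\beta m_1+\alpha m_2$, where
\[m_1=\chi_y(y)+\epsilon\lambda^{-1}\chi_{-x}(x),\qquad m_2=\chi_{-y}(y)+\lambda^{-1}\chi_x(x).\]
Here $m_1\ne0$ because $a\ne b$. As $\alpha^2\ne\beta^2$, at most one crossing value vanishes.\eop

\noindent\textsc{Proof of Theorem~\ref{thm:main}: } Since $\Psi\ne0$, every eigenbasis contains a vector that is not orthogonal to $\Psi$. By Lemmas~\ref{lem:test} and~\ref{lem:cross}, its sparsity is at least $2(a+b)-4-2\gcd(2,a)$. As $b$ is odd, this matches Theorem~\ref{thm:upper}.\eop

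Lemma~\ref{lem:form} also identifies the sparsest single eigenvector, and shows that few vectors in a basis can be nearly as sparse.

\begin{corollary}\label{cor:single}
If $N$ is regular, the least sparsity of an eigenvector is $a+b-1$. In any eigenbasis, all but at most $4b$ vectors have sparsity greater than $2b$.
\end{corollary}

\proof Let $v$ be an eigenvector with $|v|\le2b$. Then $e=1$ in Lemma~\ref{lem:form}, so $v$ lies in $\spn\{\delta_x,\chi_x:2x=0\}\otimes\CC^b$, which has dimension at most $4b$. Also $h=a$, so~(\ref{eq:count}) gives $|v|>a+b$ if $k\ge2$. If $k=1$, then $v$ is the sum of one row and one column with constant unequal moduli, so $|v|=a+b-1$. The eigenvector $\delta_0\otimes\chi_0+\chi_0\otimes\delta_0$ attains this value.\eop

\section{Regular Dimensions}\label{sec:density}

Let $H(x,y,z)$ count the integers up to $x$ that have a divisor in $(y,z]$. We use two bounds of Ford~\cite[Theorem~1(v) and Corollary~2]{ford}, in which $\delta=0.086\ldots$ is an absolute constant. If $x>10^5$, $100\le y\le\sqrt x$ and $2y\le y^{1+u}\le y^2$, then
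\begin{equation}\label{eq:ford1}
H(x,y,y^{1+u})=O(xu^\delta).
\end{equation}
If $c\ge2$ is fixed and $2\le y\le x/c$, then
\begin{equation}\label{eq:ford2}
H(x,y,cy)=O_c\bigl(x\,(\log\min(y,x/y))^{-\delta}\bigr).
\end{equation}

\begin{theorem}\label{thm:density}
For each fixed $L$, the regular $N$ with $a>L$ and $b>La$ have natural density one.
\end{theorem}

\proof Fix $0<\varepsilon<1/10$, and consider $x^{1-\varepsilon}<N\le x$ as $x\to\infty$. By~(\ref{eq:ford1}), only $O(\varepsilon^\delta x)$ of these $N$ have $a>x^{1/2-\varepsilon}$. Discard them. The others have $b/a=N/a^2>x^\varepsilon>L$. Every prime $p\mid b$ satisfies $ap\ge b$, so $p>x^\varepsilon$. Thus $r\le1/\varepsilon$, and $M\le c$ for $c=L+2^{12}/\varepsilon$.

Condition (R1) fails for at most $\sum_{p>x^\varepsilon}x/p^2=o(x)$ of the remaining $N$. Only $o(x)$ of them have $a\le c$, because only $o(x)$ integers $b\le x$ have no prime factor below $x^\varepsilon$. This takes care of (R2) and of $a>L$.

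Suppose (R1) holds and (R3) fails. The offending divisor can be written as $ub/w$, where $u\mid a$, $w\mid b$ and $1<w<u\le cw$. So $N/w$ has a divisor in $(w,cw]$, and $x^\varepsilon<w<x^{1/2-\varepsilon}$. By~(\ref{eq:ford2}), each $w$ accounts for $O_{\varepsilon,L}\bigl((x/w)(\log x)^{-\delta}\bigr)$ values of $N$. By Mertens' theorem, the possible $w$ satisfy
\[\sum\frac1w\le\prod_{x^\varepsilon<p\le x}\left(1+\frac1p\right)=O(1/\varepsilon),\]
so the total is $o(x)$. The exceptions therefore have upper density $O(\varepsilon^\delta)$, and we let $\varepsilon\to0$.\eop

Together with Corollary~\ref{cor:single}, this shows that even the least possible \emph{average} sparsity of an eigenbasis is $(2+o(1))(a+b)$, as $N\to\infty$ through a set of density one.

\section{Prime Powers}

Now let $N=p^k$, and let $H_i$ be the subgroup of $\ZZ_N$ of order $p^i$. Theorem~\ref{thm:split} is not available for $k\ge2$. In its place we show that the support of a sparse eigenvector is almost a union of cosets of a small subgroup. We use a theorem of Evertse~\cite{evertse}. For non-zero $c_1,\dots,c_n\in\CC$, consider the solutions of $c_1\xi_1+\dots+c_n\xi_n=1$ in roots of unity for which no non-empty subsum vanishes. The theorem bounds their number in terms of $n$ alone.

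\begin{lemma}\label{lem:periodic}
Let $N=p^k$, and let $f\ne0$ have support $A$. Suppose $|f|\,|Df|\le KN$ and $|Df|\le N/p^3$. Then $|A+H_3|\le|A|+O_{p,K}(1)$.
\end{lemma}

\proof Put $\mu=N/|Df|$, so that $|A|\le K\mu$. Let $n_i$ be the number of residues modulo $p^i$ met by the support of $Df$. Then $n_0=1$ and $n_i\le n_{i+1}\le pn_i$. On each coset of $H_i$, the vector $f$ is a combination of $n_i$ characters of $H_i$. By Theorem~\ref{thm:known},
\begin{equation}\label{eq:mass}
\text{a coset of $H_i$ that meets $A$ contains at least $p^i/n_i$ points of $A$.}
\end{equation}

We claim that $A+H_i$ contains a coset $C_i$ of a subgroup containing $H_i$, with
\[\mu n_i/p<|C_i|\le\mu n_i.\]
Choose a residue $s$ modulo $p^i$ on which $Df$ has at least one and at most $|Df|/n_i$ non-zero entries. The corresponding component of $f$ is $p^{-i}\sum_{t\in H_i}\omega^{st}f(j+t)$, which is supported in $A+H_i$. It equals $\omega^{-sj}w(j\bmod m)$, where $m=N/p^i$, $w\in\CC^m$ and $1\le|Dw|\le|Df|/n_i$. Let $h$ be the largest power of $p$ with $h\le mn_i/|Df|$; note that $1\le h\le m$. Scale $w$ so that $w\in\OO^m$ and $\bar w\ne0$. By Lemma~\ref{lem:reduce}, $\bar w$ is divisible by
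\[(z-1)^{m-m/h}=1+z^{m/h}+\dots+z^{(h-1)m/h},\]
where the equality holds in characteristic $p$. The quotient has degree less than $m/h$, so the coefficients of $\bar w$ have period $m/h$. Thus the support of $w$ contains a coset of size $h$, and its preimage in $\ZZ_N$ serves as $C_i$.

Let $i^*\ge3$ be the largest $i$ with $p^i\le\mu$. Select indices as follows. Start with $0$, and after selecting $i'$, select the least $i\le i^*$ with $n_i\ge4pn_{i'}$, if there is one. For a selected $i$, summing over the earlier selected $i'$ gives
\[\sum|C_{i'}+H_i|=\sum\max(|C_{i'}|,p^i)\le\mu\sum n_{i'}\le\frac{\mu n_i}{2p}<\frac{|C_i|}2.\]
So at least half of the $H_i$-cosets in $C_i$ miss all the earlier $C_{i'}$. By~(\ref{eq:mass}) they contain at least $|C_i|/(2n_i)>\mu/(2p)$ points of $A$. Hence at most $2pK$ indices are selected, and
\[n_{i^*}\le n:=(4p^2)^{2pK}.\]
By~(\ref{eq:mass}) again, $A$ meets at most $pKn$ cosets of $H_{i^*}$.

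On one of these cosets, write $f$ as a sum of at most $n$ non-zero multiples of characters. At a zero of $f$, partition this sum into minimal vanishing subsums, and record the ratios of the character values within each part. By Evertse's theorem there are $O_n(1)$ possibilities for the partition and the ratios. The points that share the recorded ratios form a coset of a subgroup, and all of them are zeros of $f$. So the zero set is a union of $O_n(1)$ cosets. Each of these is either a union of $H_3$-cosets, and so misses $A+H_3$, or has fewer than $p^3$ points. This bounds the size of $(A+H_3)\setminus A$.\eop

\begin{theorem}\label{thm:power}
For each prime $p$ there is a constant $c_p$ such that, for all $N=p^k$,
\[2(a+b)-c_p\le s(N)\le2(a+b)-2.\]
\end{theorem}

\proof The upper bound is in Theorem~\ref{thm:upper}. For the lower bound we may assume $k\ge11$. Let $P_x$ denote multiplication by the indicator of $x+p^3\ZZ$. The operators $D^{-1}P_xD$ and $DP_xD^{-1}$ are combinations of translations by elements of $H_3$, and $H_3\subset p^3\ZZ$. So $P_1$ commutes with $D^{-1}P_3D$, and their product $\Pi$ does not annihilate $\delta_1$.

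Take an eigenbasis of sparsity at most $s(N)$. It contains a vector $v$ with $u=\Pi v\ne0$. Let $A=-A$ be the common support of $v$ and $Dv$. Then $u$ is supported in $(A+H_3)\cap(1+p^3\ZZ)$, and $Du$ is supported in $(A+H_3)\cap(3+p^3\ZZ)$. The residues $\pm1,\pm3$ are distinct modulo $p^3$, so~(\ref{eq:weighted}) gives
\[|A+H_3|\ge2(|u|+|Du|)\ge2(a+b).\]
Since $|v|\le4b\le4\sqrt{pN}\le N/p^3$, Lemma~\ref{lem:periodic} applies with $K=16p$. It gives $|v|\ge2(a+b)-O_p(1)$.\eop

\section{Orthogonality}

When can a basis this sparse also be orthogonal? Bradley's argument for squares extends to all $N$ with $a\mid b$, once the trains are grouped into blocks. This includes every prime power, where Theorem~\ref{thm:power} shows that the result is within $c_p$ of the optimum.

\begin{theorem}
If $a\mid b$, there is an orthogonal eigenbasis of sparsity at most $2(a+b)$.
\end{theorem}

\proof For $x,y\in\ZZ_a$, let $V_{x,y}$ consist of the vectors supported on $x+a\ZZ$ whose transforms are supported on $y+a\ZZ$. The trains $g(x,y')$ with $0\le y'<b$ and $y'\equiv y\pmod a$ are an orthogonal basis of $V_{x,y}$. So $\CC^N$ is the orthogonal sum of these spaces, and $DV_{x,y}=V_{y,-x}$.

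Consider the sum of the spaces in one orbit of $(x,y)\mapsto(y,-x)$. If the orbit has four elements, then $\langle F_\lambda g,F_\lambda g'\rangle=\frac14\langle g,g'\rangle$ for $g,g'\in V_{x,y}$. The vectors $F_\lambda g(x,y')$ are then an orthogonal eigenbasis of the sum, of sparsity at most $2(a+b)$. If the orbit is shorter, then $2x=2y=0$. The whole sum is then supported on at most $2b$ coordinates, and we may use any orthogonal eigenbasis of it.\eop

Bradley asked whether his basis is orthogonal in dimensions other than the squares and $2,3,8$. The next result, with Theorem~\ref{thm:density}, shows that such dimensions have density zero, even if we allow any eigenbasis that meets his bound.

\begin{theorem}
If $N$ is regular and $b>32a$, then every orthogonal eigenbasis contains a vector of sparsity greater than $2(a+b)$.
\end{theorem}

\proof Suppose not. The basis vectors that are not orthogonal to $\Psi$ span a space containing $\Psi$, and by Lemma~\ref{lem:test} they are crosses. The rows of a cross lie in $\spn\{\chi_{\pm y},\delta_{\pm y}\}$, while the rows of the vectors in $\Psi$ span at least $b/4$ dimensions. So at least $b/16$ pairs $\pm y$ occur. We can therefore choose at least $b/64$ of these crosses with the same eigenvalue $\lambda$ and with distinct pairs $\pm y$. Since $b/64>a/2$, two of them, $v_1$ and $v_2$, can be written with the same $x$.

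Let $v\ne v'$ be among the chosen crosses, and mark the parameters of $v'$ with primes. Put $\tau=(\alpha-\beta)/(\alpha+\beta)$, $e^{i\theta}=\zeta_a^{xx'}$ and $e^{i\phi}=\zeta_b^{yy'}$, and let a star denote complex conjugation. By~(\ref{eq:RQ}),
\[\tfrac14\langle v,v'\rangle=\langle v,\delta_{x'}\otimes R'\rangle=Q(x')R'(-y)^*+\epsilon\,Q(-x')R'(y)^*.\]
Expanding, we find that orthogonality is equivalent to
\[(e^{i\theta}+\epsilon e^{-i\theta})\cos\phi+i\tau(\tau')^*(e^{i\theta}-\epsilon e^{-i\theta})\sin\phi=0.\]
We have $e^{4i\theta}\ne1$ because $\gcd(4xx',a)\le4<a$, and $\cos\phi\ne0$ because $b$ is odd. So $\tau,\tau'\ne0$, and $\tau\tan\phi$ is determined by $x$ and $v'$.

For every chosen $v'$ other than $v_1$ and $v_2$, it follows that $\tau_1\tan\phi_1=\tau_2\tan\phi_2$, that is,
\[(\tau_1-\tau_2)\sin(\phi_1+\phi_2)+(\tau_1+\tau_2)\sin(\phi_1-\phi_2)=0.\]
As a function of $y'\in\ZZ_b$, the left side is a non-zero combination of the four distinct characters with frequencies $\pm y_1\pm y_2$. By~(\ref{eq:zeros}) and~(\ref{eq:large}) it has at most $3b/M$ zeros. But we have found at least $b/64-2$ zeros, a contradiction.\eop

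\section{A Note on the Remaining Dimensions}\label{sec:note}

Theorems~\ref{thm:main} and~\ref{thm:power} leave out a set of $N$ of density zero. On that set we have improved only the upper bound in~(\ref{eq:bradley}). Some exceptions are necessary: for prime $N$ we have $s(N)\le N<a+b$.

A case that our method misses is $N=p_1p_2p_3$ with three nearly equal primes. A vector of sparsity $2(a+b)$ in both time and frequency then has $K$ close to $4p_i$, beyond the range of Theorem~\ref{thm:split}. We do not know whether $s(N)/(a+b)\to2$ for these $N$, or more generally whenever $a\to\infty$.

\end{document}
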